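# Fast Equilibrium without Noise: The Random Limit of Gradient Descent with Normalization and Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Lyu and Arora (2020) observed that weight decay makes full-batch gradient descent (GD) on a scale-invariant loss chaotic. They also conjectured that stochastic training forgets its initialization within $O(1/\lambda_e)$ steps, where $\lambda_e$ is the learning rate times the weight decay factor. We show that the first phenomenon can produce the second. (a) In every dimension $d\ge2$, for a generic real-analytic scale-invariant loss and any initialization with a density, GD in exact arithmetic has a *random* limit on the time scale $1/\lambda_e$ as $\lambda_e\to0$. The limit rests at a minimizer, spikes at an explicit time, and draws a fresh uniform random variable at each spike. (b) For $d\ge3$, every Morse landscape is uniformly approximated by an open set of losses on whose generic members this limit mixes exponentially fast over *all* basins, provided the initial effective learning rate lies in a prescribed compact range. For these losses fast equilibrium holds with no gradient noise, in the sense of weak convergence with $\lambda_e\to0$ taken first.

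## 1 Introduction

Full-batch GD with learning rate (LR) $\eta$ and weight decay (WD) factor $\lambda$ is the iteration
$$w_{t+1}=(1-\eta\lambda)w_t-\eta\nabla L(w_t).\tag{1}$$
Normalization makes the loss scale-invariant: $L(\alpha w)=L(w)$ for $\alpha>0$. Up to the scale of the initialization, the only hyperparameter left is the *intrinsic LR* $\lambda_e=\eta\lambda$.

Li, Lyu and Arora (2020) made two claims about such losses. The first, supported by experiments, is that (1) is chaotic at any nonzero LR, although gradient flow converges. The second is the *Fast Equilibrium Conjecture*: under stochastic training, the law of the learned function reaches an equilibrium independent of the initialization in $O(1/\lambda_e)$ steps.

The two claims have been studied separately. Published proofs of the conjecture rely on gradient noise and give mixing within one basin. Work on (1) explains why the loss spikes, but does not determine the law of the trajectory through successive spikes. We determine that law in the limit $\lambda_e\to0$.

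**Our contributions.**

1. For generic analytic losses in every dimension, we prove that (1) converges in finite-dimensional distributions to an explicit random *spike process* (Theorem 4.1). The loss is fixed, and the randomness of the limit persists however concentrated the initial density is.
2. For $d\ge3$, we construct open sets of losses uniformly close to any given Morse landscape, with any number of basins and any barrier heights. On their generic members, the spike process started with an effective LR in a prescribed compact range reaches one equilibrium that charges every basin (Theorem 5.1).
3. The main technical step is an estimate for the delayed onset of a spike that holds for any Hessian condition number (Lemmas B.1 and C.1). The sharpest mode follows its linear prediction even when the nonlinear terms forcing it are exponentially larger than that prediction.

## 2 Related Works

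**Fast equilibrium.** Wang and Wang (2022) treat isolated minimizers. Li, Wang and Yu (2022) treat a connected manifold of minimizers with nondegenerate noise. Like us, they send $\lambda_e\to0$ before sending rescaled time to infinity. Li, Wang and Wang (2024) allow several basins and show that the noisy dynamics stays in its initial basin for an exponentially long time.

**Spikes in normalized networks.** Without WD, GD converges at every LR (Arora, Li and Lyu, 2019). With WD, Lobacheva et al. (2021) documented and analyzed repeated destabilization, including in full-batch training. Lyu, Li and Arora (2022) analyzed small oscillations at the edge of stability, and the near-conserved energy in Appendix D is of the kind they use. Gao et al. (2026) study delayed spikes in normalized linear models, and Li, Zhou and Xu (2026) give a weight-norm criterion for spikes.

**Chaos in GD.** Chen et al. (2023) and Liang and Montúfar (2025) prove chaos at large step sizes in specific models. The closest result in spirit is that of Kong and Tao (2020), who obtain stochastic behavior from deterministic GD on objectives with a microscopic oscillating component. Our loss has no small scale.

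**Methods.** Delayed loss of stability and its study along complex level curves go back to Neishtadt (1987). For maps, see Baesens (1991) and Fruchard and Schäfke (2003). We adapt the latter authors' contour method for difference equations and combine it with pseudoanalytic extension (Dyn'kin, 1993). Propagating measures along short expanding curves is the method of standard pairs (Dolgopyat, 2004).

## 3 Preliminaries

**Rescaling.** Put $W=w\sqrt{(1-\lambda_e)/\eta}$ and $\varepsilon=-2\log(1-\lambda_e)\sim2\lambda_e$. Then (1) iterates
$$T_\varepsilon(W)=e^{-\varepsilon/2}\big(W-\nabla L(W)\big).$$
We write $u=W/|W|$ for the direction and $\delta=|W|^{-2}$ for the effective LR. The map $T_0$ is GD without WD.

**Generic losses.** We identify $L$ with its restriction to $\mathbb S^{d-1}$. Fix any separable Banach space $\mathcal B$ of real-analytic functions on the sphere that embeds continuously and densely in $C^\infty$. A property is *generic* if it holds on a countable intersection of dense open subsets of $\mathcal B$. By transversality, a generic $L$ is Morse and has simple Hessian eigenvalues at each critical point. We assume this throughout.

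For example, let $x$ be uniform on the sphere and $y\in L^2$. A weight-normalized neuron has population loss $\mathbb E_x(e^{u\cdot x}-y(x))^2$, which is a constant plus $-2\mathbb E_x[y(x)e^{u\cdot x}]$. The kernel $e^{u\cdot x}$ has a positive eigenvalue on each spherical harmonic. These functions, normed by $\|y\|_{L^2}$, therefore form an admissible $\mathcal B$, in which "generic" refers to the target function.

**GD without WD.** The following is essentially due to Arora, Li and Lyu (2019).

**Lemma 3.1.** *Every $T_0$-orbit has nondecreasing norm and converges to a critical point $\Pi(W)$. The norm $|\Pi(W)|$ is bounded on compact subsets of $\mathbb R^d\setminus\{0\}$.*

At a local minimizer $u$, let $h(u)$ be the top Hessian eigenvalue and $e_1$ a corresponding unit eigenvector. The *ratio* of a point on the ray through $u$ is $a=\delta h(u)$. The point is a *sink* if $a<2$.

**Bursts.** A point of this ray with ratio $b>2$ is an unstable fixed point of $T_0$, with dominant multiplier $\mu=1-b$. It has an analytic unstable curve $\Gamma_{u,b}:\mathbb R\to\mathbb R^d$, tangent to $e_1$ at $\xi=0$, with
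$$T_0\,\Gamma_{u,b}(\xi)=\Gamma_{u,b}(\mu\xi)$$
(Appendix A). We call the orbit of $\Gamma_{u,b}(\xi)$, for $\xi\neq0$, a *burst*. It depends only on the *phase* of $\xi$, meaning its class in the circle $\mathbb R^\times/\mu^{\mathbb Z}$.

**The exit ratio.** The function
$$F(a)=-\int_0^a\log|1-r|\,\frac{dr}{r}=\operatorname{Re}\operatorname{Li}_2(a)$$
increases on $[0,2]$ and then decreases to $-\infty$. For $0\le a<2$, let $a^+>2$ be the solution of $F(a^+)=F(a)$.

## 4 The Limit of GD with Weight Decay Is Random

### 4.1 The spike process

The spike process $(S_\tau)_{\tau\ge0}$ starts at a sink. Each time it enters a sink, with direction $u$ and ratio $a$, it does the following.

1. **Quiet phase.** The direction stays at $u$ and the norm shrinks like $e^{-\tau}$, for a time $\frac12\log(a^+/a)$. The ratio is then $a^+$.
2. **Spike.** It draws $U$ uniformly from $[0,1]$, independently of the past, and jumps to $\Pi\big(\Gamma_{u,a^+}((a^+-1)^{2U})\big)$.

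The pair consisting of $S_\tau$ and the last sink entered is a Markov process. It does not depend on $\eta$ or $\lambda$.

**Theorem 4.1.** *Let $d\ge2$. The following holds for generic $L\in\mathcal B$. Fix $\eta>0$, let $w_0$ have any density, and put $S_0=\Pi(w_0/\sqrt\eta)$.*

*(i) Almost surely, $S_0$ and all later entry points are sinks, and only finitely many spikes occur in bounded time. Given the past, the ratio after each spike has a density.*

*(ii) For all $\tau_1,\dots,\tau_m>0$, as $\lambda\to0$,*
$$\big(w_{\lfloor\tau_i/\lambda_e\rfloor}/\sqrt\eta\,\big)_{i\le m}\ \longrightarrow\ (S_{\tau_i})_{i\le m}\qquad\text{in law.}$$

### 4.2 Where the randomness comes from

This subsection is informal. The proof is in Appendices A–E.

In a quiet phase the ratio at step $t$ is about $ae^{\varepsilon t}$. To first order, the coordinate along $e_1$ is multiplied by $\prod_{n<t}(1-ae^{\varepsilon n})$, whose modulus is about $\exp\big((F(a)-F(ae^{\varepsilon t}))/\varepsilon\big)$. It returns to order one when the ratio reaches $a^+$.

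Changing $a$ by $O(\varepsilon)$ changes this product by a constant factor, so it moves the phase of the next burst around its circle. That phase determines the next entry ratio. Each cycle thus magnifies distances by about $1/\lambda_e$ and reads off new digits of the initialization.

The difficulty is that flatter coordinates can decay much more slowly. Their products then force the sharpest coordinate with terms exponentially larger than its linear part. Appendix B shows that these terms cancel. It does so by passing to a path in complex time along which the sharpest mode has constant modulus and all flatter modes decay.

## 5 Fast Equilibrium without Noise

### 5.1 Mixing over all basins

**Theorem 5.1.** *Let $d\ge3$, $D>1$ and $\gamma>0$. Let $\ell$ be any smooth Morse function on $\mathbb S^{d-1}$, with $m$ local minimizers. There is a nonempty open set $\mathcal U\subset\mathcal B$ with the following properties.*

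*(i) Each $L\in\mathcal U$ satisfies $\|L-\ell\|_\infty<\gamma$ and has exactly $m$ local minimizers $u_1,\dots,u_m$, within distance $\gamma$ of those of $\ell$.*

*(ii) For generic $L\in\mathcal U$ there are $C,c>0$ and a probability vector $\pi$ with positive entries such that*
$$\lim_{\lambda\to0}\Big|\,\mathbb E\,\Phi\Big(\frac{w_{\lfloor\tau/\lambda_e\rfloor}}{|w_{\lfloor\tau/\lambda_e\rfloor}|}\Big)-\sum_j\pi_j\Phi(u_j)\Big|\le Ce^{-c\tau}\|\Phi\|_\infty .$$
*This holds for all $\tau,\eta>0$, all continuous $\Phi$, and all densities for $w_0$ supported in $\{1/D\le\eta/|w|^2\le D\}$.*

### 5.2 An interpretation

**Function space.** Take $\Phi$ to be a bounded continuous function of the network's outputs. For small $\lambda_e$, its mean is within $\alpha$ of its equilibrium value after $O(\lambda_e^{-1}\log(1/\alpha))$ steps. The predicted class converges in total variation on any input at which no minimizer has tied logits. Gradient flow on the same loss never leaves its initial basin.

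**Why the barriers can be crossed.** Persistent gradient noise holds the effective LR at order $\sqrt{\lambda_e}$. Without noise, WD raises it past the stability threshold, so bursts have a size independent of $\lambda_e$. The construction makes the bottom of each basin flat, which makes the bursts large.

**Scope.** The original conjecture concerns stochastic training, total variation of the logits, and all later times at fixed $\lambda_e$. Theorem 5.1 gives weak convergence at each fixed rescaled time, for constructed open sets of losses, with constants depending on the loss. It does not say that every loss mixes. Both theorems need exact arithmetic, because a quiet phase brings the direction exponentially close to a minimizer.

## 6 Conclusion and Open Questions

For generic analytic scale-invariant losses, the limit of GD at small intrinsic LR is a Markov process, and this process can carry training to a global equilibrium in $O(1/\lambda_e)$ steps. Generic losses have isolated critical directions. The main open problem is to extend the limit to manifolds of minimizers, as in overparameterized networks or networks with several separately normalized layers. It also remains to find which practical losses have a spike process with a unique equilibrium, and what happens at fixed $\lambda_e$ as $t\to\infty$.

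## A Local Structure

**Proof of Lemma 3.1.** Since $\nabla L(W)\perp W$, we have $|T_0W|^2=|W|^2+|\nabla L(W)|^2$. The Hessian is $O(|W|^{-2})$. So once $|W|$ exceeds a constant depending only on $\|L\|_{C^2}$, each step lowers the loss by at least $\frac12|\nabla L(W)|^2$. From then on $|W|^2$ gains at most $2(\max L-\min L)$. This bounds the norm and gives $\sum_t|\nabla L(W_t)|^2<\infty$. The steps tend to zero and critical directions are isolated, so the orbit converges. ∎

**Coordinates.** Near the ray of a minimizer $u$, write $W=r(u+x)$ with $x\perp u$. Put $s=\log(h(u)/r^2)$ and $g(x)=L(u+x)/h(u)$. Then $T_\varepsilon$ reads
$$x'=\frac{x-e^s\nabla g(x)}{1+e^s\,x\cdot\nabla g(x)},\qquad s'=s+\varepsilon-2\log\big(1+e^s\,x\cdot\nabla g(x)\big).\tag{2}$$
Diagonalize $\nabla^2g(0)$, with eigenvalues $1=k_1>k_2>\dots>0$, and write $x=(x_1,v)$. The same coordinates serve at other critical points, with any positive number in place of $h(u)$.

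**The unstable curve.** For $b>2$ and $\mu=1-b$, define
$$\Gamma_{u,b}(\xi)=\lim_{n\to\infty}T_0^n(\mu^{-n}\xi e_1,\ \log b).\tag{3}$$
For small complex $\xi$, the nonlinear error of the first step is $O(|\mu|^{-2n})$, and the later steps amplify it by $O(|\mu|^n)$. So the limit exists, is analytic in $(b,\xi)$, and is unchanged by errors $O(|\mu|^{-2n})$ in the starting point. The relation $T_0\Gamma(\xi)=\Gamma(\mu\xi)$ extends it to all real $\xi$.

**Entry data.** At a sink of ratio $a$, put $\mu_j=1-k_ja$ and fix $\rho$ with $\max|\mu_j|<\rho<1$. Nearby complex orbits satisfy $|x_t|=O(\rho^t)$. Hence $s_\infty=\lim s_t$ is analytic on the open set of points attracted to sinks. Near the ray,
$$s_\infty=s-2\sum_j\frac{x_j^2}{2-k_je^s}+O(|x|^3).\tag{4}$$

Call the sink *nonresonant* if:

- all $\mu_j\ne0$;
- $|\mu_j|\ne|\mu_1|$ for $j\ge2$;
- $\mu_1\ne\prod_{j\ge2}\mu_j^{\alpha_j}$ for all multi-indices with $|\alpha|\ge2$.

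This excludes countably many $a$.

At a nonresonant sink, fix $N$ and take $\sigma_0$ near $\log a$. There is a polynomial $A(v,s-\sigma_0,\varepsilon)=O(|v|^2)$, with coefficients analytic in $\sigma_0$, such that $y=x_1-A$ satisfies
$$y'=\big(1-e^s+O(|x|)\big)y+R(v,s,\varepsilon),\qquad R=O\big(|v|^2(|v|+|s-\sigma_0|+\varepsilon)^N\big).\tag{5}$$
Indeed, $A$ is found degree by degree. The linear part of the map on $(v,s-\sigma_0,\varepsilon)$ is triangular. So the equation at each degree is triangular, with diagonal entries close to $\prod_{j\ge2}\mu_j^{\alpha_j}-\mu_1\ne0$.

Take $\varepsilon=0$, $\sigma_0=s_\infty(W)$ and $\rho^N<|\mu_1|$. By (5), the *amplitude*
$$\kappa(W)=\lim_{t\to\infty}\mu_1^{-t}y_t$$
exists and is analytic in $W$. It is independent of large $N$, and it equals $x_1+O(|x|^2)$ near the ray.

## B A Linear Estimate in Complex Time

Fix a nonresonant ratio $a$, an integer $B\ge1$, and $k\in\{0,k_1,\dots,k_{d-1}\}$. For real $\sigma_0$ near $\log a$, put $\sigma^+=\log\big((e^{\sigma_0})^+\big)$, $T=\lfloor(\sigma^+-\sigma_0)/\varepsilon\rfloor$ and $\sigma_t=\sigma_0+\varepsilon t$. On the rectangle $\mathcal R=[\sigma_0-7\varepsilon,\sigma^++1]+i[-2,2]$ define
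$$\varphi_k(s)=\operatorname{Re}\operatorname{Li}_2(ke^s),\qquad E_k(s)=e^{(\varphi_k(\sigma_0)-\varphi_k(s))/\varepsilon},\qquad E=E_1 .$$
For a sequence $f=(f_t)_{0\le t\le T}$, let
$$\|f\|=\inf\Big\{\sup_{\mathcal R}|\tilde f|+\operatorname*{ess\,sup}_{\mathcal R}\frac{|\bar\partial\tilde f|}{E}\ :\ \tilde f\text{ Lipschitz},\ \tilde f(\sigma_t)=f_t\Big\}.$$
This norm is submultiplicative and dominates $\max_t|f_t|$. The restriction of an analytic function has norm at most its supremum on $\mathcal R$.

**Lemma B.1.** *Let $\theta(s)=(1+(s-\sigma_0)/\sqrt\varepsilon)^N$, where $N=0$ if $k\in\{0,1\}$ and $N\ge0$ is any integer otherwise. If $z\in\mathbb C$, $|z|\le B+1$ and*
$$y_{t+1}=(1-ke^{\sigma_t+\varepsilon z})y_t+f_t,$$
*then, for small $\varepsilon$,*
$$\|\theta y\|\le C_N\,\varepsilon^{-C}\big(|y_0|+\|\theta f\|\big),$$
*with $C$ independent of $N$.*

**Proof.** Write $\preceq$ for an inequality up to a factor $C_N\varepsilon^{-C}$, and $\approx$ for a two-sided one. Put $V=E_k|\theta|$. The functions $\varphi_k$ are log-Lipschitz, so moving a point by $O(\varepsilon)$ changes $E$ and $V$ by a factor $\approx1$. In particular, interpolating with small bumps shows that $|f_t|\preceq E(\sigma_t)$ implies $\|f\|\preceq1$.

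*Step 1: geometry.* Let $\Lambda(\omega)=-\log(1-\omega)$. Then $\frac{d}{ds}\operatorname{Li}_2(ke^s)=\Lambda(ke^s)$, and $0<\operatorname{Im}\Lambda<\pi$ on the upper half-plane. So $E$ and $V$ are nondecreasing in $|\operatorname{Im}s|$ on vertical lines. On such a line,
$$\frac{E(s)}{E(\zeta)},\ \frac{V(s)}{V(\zeta)}\le C_N\,e^{2\pi(|\operatorname{Im}s|-|\operatorname{Im}\zeta|)_+/\varepsilon}.\tag{6}$$

Since $\varphi_1<0$ on $\operatorname{Im}s=\pi/2$, the set $\mathcal D=\{s\in\mathcal R:\sigma_0\le\operatorname{Re}s\le\sigma^+,\ E\le1\}$ is a lens $\{|\operatorname{Im}s|\le H(\operatorname{Re}s)\}$ with tips $\sigma_0$ and $\sigma^+$. Its upper arc, run from left to right, satisfies $ds=i\,d\tau/\Lambda(e^s)$ with $d\tau>0$. The arc has bounded length and leaves the real axis transversally, and $H'$ is bounded below. Along the arc,
$$d\varphi_k=-\operatorname{Im}\frac{\Lambda(ke^s)}{\Lambda(e^s)}\,d\tau .$$

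To find the sign of this expression, note that
$$\frac{\Lambda(\omega)}{\omega\Lambda'(\omega)}=\int_0^1\frac{1-\omega}{1-r\omega}\,dr,\qquad \operatorname{Im}\frac{1-\omega}{1-r\omega}=-\frac{(1-r)\operatorname{Im}\omega}{|1-r\omega|^2}.$$
Hence $\operatorname{Im}(\omega\Lambda'/\Lambda)\ge c\operatorname{Im}\omega$ on bounded parts of the upper half-plane. Integrating along a ray gives, for $0<k<1$,
$$c\operatorname{Im}\omega\le\arg\Lambda(\omega)-\arg\Lambda(k\omega)<\arg\Lambda(\omega)<\pi.$$
So $\varphi_k$ increases along the arc. Near the left tip, it gains at least $c\Delta^2$ over any piece of length $\Delta$. This absorbs the growth $(1+\Delta/\sqrt\varepsilon)^N$ of $|\theta|$. Away from that tip, $|\theta|$ varies by at most a factor $C_N$. For $k\in\{0,1\}$, $V$ is constant on the arc. In all cases,
$$V(s)\le C_NV(\zeta)\qquad\text{for }\zeta\in\partial\mathcal D,\ s\in\mathcal D,\ \operatorname{Re}\zeta\le\operatorname{Re}s.\tag{7}$$

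Let $\chi$ be a cutoff that equals $1$ on $\mathcal D$, is supported in its $\varepsilon$-neighborhood $\mathcal D'$, and has $|\nabla\chi|\le1/\varepsilon$. Then $|\bar\partial\chi|\preceq E$.

*Step 2: homogeneous solutions.* Let $X_k(s)=\prod_{n\ge1}(1-ke^{s+\varepsilon z-n\varepsilon})$. Its zeros near $\mathcal R$ are among the points $s_*+n\varepsilon$, $n\ge1$, where $s_*=-\log k-\varepsilon z$. For $k=0$ there are no zeros, and we set $s_*=\sigma^++2$.

The function $r\mapsto\log|1-ke^{s-r}|$ has at most two monotone pieces, and its integral over $r>0$ is $-\varphi_k(s)$. Comparing the sum with the integral gives
$$|X_k(s)|\approx e^{-\varphi_k(s)/\varepsilon}\,d_k(s),\qquad d_k(s)=\min\{1,\operatorname{dist}(s,\text{zeros})\}.\tag{8}$$

Put $J=\theta X_k$ and $M(s)=J(s+\varepsilon)/J(s)$. The sequence $\theta y$ solves the recursion with multipliers $M(\sigma_t)$ and forcing $\theta(\sigma_{t+1})f_t$. This forcing has norm at most $C_N\|\theta f\|$.

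If $ka<1$, the homogeneous solution $\prod_{n<t}M(\sigma_n)$ is the restriction of $J/J(\sigma_0)$. If $ka>1$, use the same quotient after multiplying $J$ by the $\varepsilon$-periodic function $\cos\frac{\pi(s-\sigma_0)}\varepsilon\big/\sin\frac{\pi(s-s_*)}\varepsilon$. Either extension is analytic and is $\preceq V\preceq1$ on $\mathcal D'$. Multiplying by $\chi$ shows that the homogeneous solution has norm $\preceq1$.

It therefore suffices to find one solution of norm $\preceq1$ for a forcing of norm less than $1$.

*Step 3: analytic forcing.* Let $\tilde f$ extend the forcing, with $|\tilde f|\le1$ and $|\bar\partial\tilde f|\le E$. Set
$$f^*(s)=\tilde f(s)-\frac{X_1(s)}{\pi}\int_{\mathcal R}\frac{\bar\partial\tilde f(\zeta)}{X_1(\zeta)(s-\zeta)}\,d\!\operatorname{Area}(\zeta).$$
Then $\bar\partial f^*=0$, so $f^*$ is analytic. By (8) and $d_1(s)\le d_1(\zeta)+|s-\zeta|$, we have $|f^*-\tilde f|\preceq E$.

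*Step 4: an approximate solution.* Extend $H$ by zero and let
$$\Omega=\{\sigma_0-B_1\varepsilon\le\operatorname{Re}s\le\sigma^++5\varepsilon,\ \ |\operatorname{Im}s|\le H(\operatorname{Re}s+B_1\varepsilon)+B_2\varepsilon\}.$$
Choose $B_1\in[5,6]$ so that the left edge has real part in $\operatorname{Re}s_*+\varepsilon(\mathbb Z+\frac12)$. Choose a constant $B_2\ge B+3$ so that $\Omega$ contains the $4\varepsilon$-neighborhood of $\mathcal D$. This is possible because $H'$ is bounded below. Then $|f^*|\preceq1$ on $\Omega$ and $E\approx1$ on $\partial\Omega$, and (7) holds for $\Omega$ with $\preceq$.

For $l\in\operatorname{Re}s_*+\varepsilon(\frac18+\frac14\mathbb Z)$, let $\mathcal C_l$ be the positively oriented boundary of $\Omega\cap\{\operatorname{Re}\zeta<l\}$. It stays at distance at least $\varepsilon/8$ from $s_*+\varepsilon\mathbb Z$. For $s\in\mathcal D'$ with $\operatorname{Re}s-l\in[\varepsilon/4,3\varepsilon/4]$, define
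$$Y_l(s)=\frac{J(s)}{2i\varepsilon}\oint_{\mathcal C_l}\frac{f^*(\zeta)}{J(\zeta+\varepsilon)}\Big[K(\zeta,s)+\cot\frac{\pi(s-s_*)}\varepsilon\Big]d\zeta .$$
Here $K=\cot\frac{\pi(\zeta-s)}\varepsilon$ on the side $\operatorname{Re}\zeta=l$, and $K=-i\operatorname{sgn}\operatorname{Im}\zeta$ on the rest of the contour.

The poles of the second cotangent are harmless. If $l>\operatorname{Re}s_*$, those near $s$ are cancelled by zeros of $J(s)$. If $l<\operatorname{Re}s_*$, that term integrates to zero. When estimating $Y_l(s)$ in this case, we may replace $s_*$ in that cotangent by $\operatorname{Re}s+\varepsilon/2$.

On the side $\operatorname{Re}\zeta=l$, the bracket equals
$$\frac{\sin(\pi(\zeta-s_*)/\varepsilon)}{\sin(\pi(\zeta-s)/\varepsilon)\,\sin(\pi(s-s_*)/\varepsilon)}.$$
Apart from the cancelled poles, this is $\preceq e^{-2\pi(|\operatorname{Im}s|-|\operatorname{Im}\zeta|)_+/\varepsilon}$, which offsets (6). On the rest of the contour the bracket is likewise $\preceq1$, and (7) applies. Hence $|Y_l|\preceq1$.

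Next, wherever the terms are defined,
$$|Y_{l+\varepsilon/4}(s)-Y_l(s)|\preceq E(s),\qquad|Y_{l+\varepsilon}(s+\varepsilon)-M(s)Y_l(s)-f^*(s)|\preceq E(s).\tag{9}$$
To see this, write each difference of $Y$'s as an integral around a thin vertical slab of $\Omega$. On its top and bottom arcs, replace $K$ by $\cot(\pi(\zeta-s)/\varepsilon)$. By (6) and $E(\zeta)\approx1$, the error is
$$\preceq\sup_\zeta e^{-2\pi(|\operatorname{Im}\zeta|-|\operatorname{Im}s|)/\varepsilon}\preceq E(s).$$
The bracket now vanishes at the zeros of $J(\zeta+\varepsilon)$. The first slab therefore contains no pole. The second contains only the pole $\zeta=s$, which contributes $f^*(s)$. This proves (9).

Glue the $Y_l$ with hat functions of $\operatorname{Re}s$ at spacing $\varepsilon/4$, and multiply by $\chi$. By (9), the result has norm $\preceq1$ and solves the recursion up to a residual $r_t$ with $|r_t|\preceq E(\sigma_t)$.

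*Step 5: the residual.* For $k<1$, the function $E/E_k$ on the real axis decreases while $e^s<2/(1+k)$ and increases afterwards. Let $t_*$ be the lattice index where it is smallest. For $k=1$, put $t_*=0$.

Solve the recursion with forcing $r_t$ forwards and backwards from the value $0$ at $t_*$. The backward part meets no zero of the multiplier, since $2/(1+k)<1/k$. Comparing sums with integrals again, the solution at $t$ is
$$\preceq\sum_{n\text{ between }t_*\text{ and }t}\frac{V(\sigma_t)}{V(\sigma_n)}E(\sigma_n)\preceq E(\sigma_t).$$
The last inequality is immediate without the weight $\theta$, and the weight only helps in the backward direction. In the forward direction it costs a factor $C_N$. Indeed, nonresonance gives $a\ne2/(1+k)$. So either $\sigma_{t_*}-\sigma_0\ge c$, or $E/E_k$ grows at a fixed exponential rate in $t$ from $t=0$.

This correction has norm $\preceq1$, which completes the proof. ∎

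## C One Quiet Phase

Suppose that $\Pi(W)$ is a nonresonant sink with direction $u$ and ratio $a$, and that $\kappa=\kappa(W)\ne0$. Put $\mu=1-a^+$ and
$$G(z)=\Big|\frac{\mu}{1-a}\Big|^z\cdot\begin{cases}\cos\pi z,&a<1,\\ 1,&a>1.\end{cases}$$
For starting points in a small complex neighborhood of $W$, let $\sigma_\varepsilon$ be the value of $s_t-\varepsilon t$ on the $T_\varepsilon$-orbit at time $t=\lfloor\varepsilon^{-1/3}\rfloor$. After entering the chart and up to that time, (2) gives
$$|x_t|=O(\rho^t),\qquad s_t=\sigma_\varepsilon+\varepsilon t+O(\rho^{2t}).\tag{10}$$
So $\sigma_\varepsilon$ is analytic and converges uniformly to $s_\infty$.

**Lemma C.1.** *Let $W_\varepsilon(z)$ be analytic for $|z|\le B+1$ and tend uniformly to $W$. Assume that $\sigma_\varepsilon(W_\varepsilon(z))=\sigma+\varepsilon z$, with $\sigma\in\varepsilon(\mathbb Z+\frac12)$. Then there are integers $t^+$ with $\varepsilon t^+\to\log(a^+/a)$, and reals $\xi_\varepsilon$ bounded away from $0$ and $\infty$, such that:*

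*(i) if $\varepsilon t\to\tau\in(0,\log(a^+/a))$, then $T_\varepsilon^tW_\varepsilon(z)\to e^{-\tau/2}\Pi(W)$;*

*(ii) $T_\varepsilon^{t^+}W_\varepsilon(z)-\Gamma_{u,a^+}(\xi_\varepsilon G(z))\to0$, uniformly on a complex neighborhood of any compact subset of $\{z\in[0,B]:G(z)\ne0\}$.*

**Proof.** *The linear product.* Let $P_t(z)=\prod_{n<t}(1-e^{\sigma+\varepsilon(n+z)})$. We claim that
$$P_t(z)/P_t(0)\to G(z)\qquad\text{whenever }\varepsilon t\to\log(a^+/a).\tag{11}$$
Write $e^y-1=y\,\phi(y)$. The quotient is the product of $(1+z/j)\,\phi(\varepsilon(j+z))/\phi(\varepsilon j)$ over half-integers $j$, where $\varepsilon j$ runs from $\log a+o(1)$ to $\log a^++o(1)$. The factors involving $\phi$ tend to $(\phi(\log a^+)/\phi(\log a))^z$. The others tend to $|\log a^+/\log a|^z$, multiplied by Euler's product $\cos\pi z$ if $j$ changes sign. This proves (11).

*Entry.* Take $C\ge1$ large enough for Lemma B.1 for every $k$, and for (8). Put $Q=\varepsilon^{-C-1}$ and $\nu=(\varepsilon/Q)^4$. Let $t_0=O(\log(1/\varepsilon))$ be the first time with $\rho^{t_0}\le\varepsilon\nu$. Then $|\mu_1|^{t_0}\ge\varepsilon^{C'}$, with $C'$ independent of $N$. Choose $N$ with $\rho^N<|\mu_1|$ and $N/2>C'+2C+3$.

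Use the coordinate $y$ of (5), with $\sigma_0=\sigma+\varepsilon t_0$. For $t\le t_0$ we have $|P_t|\asymp|\mu_1|^t$. Equations (5) and (10) give
$$\frac{y_{t+1}}{P_{t+1}}=\big(1+O(\rho^t)\big)\frac{y_t}{P_t}+O\Big(\frac{\rho^{Nt}+\varepsilon^{N/2}}{|\mu_1|^t}\Big).$$
Thus $y_{t_0}=(\kappa+o(1))P_{t_0}(z)$. Put $Y=|y_{t_0}|$. Then $c\,\varepsilon^{C'}\le Y\le\nu$.

*The long passage.* Restart time at $t_0$ and write $s_t=\sigma_t+\varepsilon z+\beta_t$. The initial values of $y$, $v$ and $\beta$ have modulus at most $\nu$. These variables satisfy the recursions of Lemma B.1 with $k=1$, $k=k_j$ and $k=0$. Their respective forcings have the forms
$$y\,\Psi+R,\qquad y\,\Psi+\sum_iv_i\Psi_i,\qquad O(|y|^2+|v|^2).$$
Each $\Psi$ denotes an analytic function of $(y,v,\beta,\sigma_t)$ that vanishes at $(y,v,\beta)=0$. All these functions are bounded on a fixed polydisc times $\mathcal R$, so their power series can be estimated in the algebra norm.

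Let $\theta$ have exponent $N$. Consider the set of sequences satisfying
$$\|y\|\le2QY,\quad\|\beta\|\le2Q\nu,\quad v=v^{(1)}+v^{(2)},\quad\|\theta v^{(1)}\|\le2Q\nu,\quad\|v^{(2)}\|\le\varepsilon Y/Q.\tag{12}$$
By (5) and Taylor's formula, $R$ is a finite sum of terms $v_iv_{i'}(\sigma_t-\sigma_0)^j\Xi$, with $j\le N$ and $\|\Xi\|=O(\varepsilon^{N-j})$. Since $\|(\sigma_t-\sigma_0)^j/\theta\|=O(\varepsilon^{j/2})$,
$$\|R\|=O(\varepsilon^{N/2}+Q\nu Y).$$

Insert a sequence from (12) into the forcings and solve the linear recursions. Lemma B.1 gives the following bounds.

- The new $y$ differs from its homogeneous part by $O(Q^3\nu Y+Q\varepsilon^{N/2})=o(Y/Q)$.
- The terms containing $y$ or $v^{(2)}$ as the displayed factor produce a new $v^{(2)}$ of norm $O(Q^3\nu Y)$.
- The remaining terms change $\theta v^{(1)}$ and $\beta$ from their homogeneous parts by $O(Q^3\nu^2)$.

So Picard iteration, started at zero, preserves (12). The recursions are causal, so the iteration reaches the true orbit after finitely many rounds. The true orbit therefore satisfies (12), which proves (i).

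At the last lattice time, $|\theta|\asymp\varepsilon^{-N/2}$. Where $G(z)$ is bounded away from zero, (8) and (11) show that the homogeneous part of $y$ has modulus at least $Y/Q$ at that time. In the original clock, at $t=t_0+T$, we obtain
$$x_{1,t}=(\kappa+o(1))P_t(z),\qquad|v_t|=o(|x_{1,t}|),\qquad s_t=\sigma+\varepsilon(t+z)+o(\varepsilon).$$
Moreover $|x_{1,t}|$ lies between two fixed positive powers of $\varepsilon$.

*Exit.* Let $t^+$ be the first later time with $|\kappa P_t(0)|\ge1$, and put $\xi_\varepsilon=\kappa P_{t^+}(0)$. This takes $O(\log(1/\varepsilon))$ further steps.

During these steps, as long as $|x_t|$ is below a small constant, the first multiplier is close to $\mu$ and dominates the others. So $|x_{1,t}|$ grows geometrically. Each step contracts $|v_t/x_{1,t}|$ by a fixed factor, up to an error $O(|x_t|)$. Summing geometric series gives
$$x_{1,t}=\kappa P_t(z)\big(1+O(|x_t|)+o(1)\big),\qquad|v_t|\le\big(O(|x_t|)+o(1)\big)|x_{1,t}|,$$
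and $s_t=\log a^++O(|x_t|^2)+o(1)$. For fixed large $n$, the state at time $t^+-n$ is therefore
$$\big(\mu^{-n}\xi_\varepsilon G(z)e_1,\ \log a^+\big)+O(|\mu|^{-2n})+o(1).$$
Apply $n$ more steps, let $\varepsilon\to0$, and then let $n\to\infty$. Formula (3) gives (ii). ∎

## D Generic Bursts

We use two standard facts about a fixed point of an analytic map, not necessarily invertible (Hirsch, Pugh and Shub, 1977; Carr, 1981; Chen, Hale and Tan, 1997).

- There is a $C^3$ local center manifold. Every forward orbit that stays nearby is exponentially asymptotic to an orbit on it. If there are no unstable multipliers, it contains every backward orbit that stays nearby.
- The points whose orbits stay nearby and converge exponentially to the fixed point form an analytic strong stable manifold, tangent to the stable eigenspaces. It depends analytically on analytic parameters and continuously on the map.

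**Marginal points.** Call a critical point of $L$ *marginal* if one multiplier of $T_0$ there equals $-1$. There are finitely many. At such a point the center manifold is two-dimensional. Let $p$ be the coordinate along that eigenvector, and let $b$ be the deviation of $s$ from its marginal value. Remove the term $p^2$ by a quadratic change of $p$. On the center manifold, (2) becomes
$$p'=(1-2e^b)p+O(|b|p^2+|p|^3),\qquad b'=b-\big(4+O(|b|+|p|)\big)p^2 .$$
So $\mathcal E=p^2+b^2/2$ satisfies
$$|\mathcal E'-\mathcal E|\le C\,\mathcal E\,|b'-b|.\tag{13}$$
Since $b$ is monotone, no other orbit on the center manifold converges to the marginal point.

At a nonmarginal critical point, the center manifold is the critical ray. Hence every $T_0$-orbit converges exponentially.

An orbit whose limit is not a sink therefore eventually lies in one of countably many local analytic manifolds $\Sigma$. Each $\Sigma$ is either the strong stable manifold of a marginal point, or the union of strong stable manifolds along an unstable piece of a ray. Its tangent space at the ray misses at least one eigendirection in $u^\perp$.

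Call an analytic curve $\gamma$ *regular* if, for almost every parameter, $\Pi(\gamma)$ is a nonresonant sink, $\kappa(\gamma)\ne0$ and $(s_\infty\circ\gamma)'\ne0$.

**Lemma D.1.** *For generic $L$, every minimizer $u$ and almost every $b>2$, the curve $\Gamma_{u,b}$ is regular.*

**Proof.** Resonant values are countable, so they are avoided almost everywhere once $(s_\infty\circ\Gamma)'\ne0$ almost everywhere. By analyticity, failure on a set of positive measure yields an integer $n$ and a rational box of pairs $(b,\xi)$ on which one of the following identities holds:

- (a) $T_0^n\Gamma\in\Sigma$;
- (b) $\kappa(T_0^n\Gamma)=0$;
- (c) $s_\infty(T_0^n\Gamma)$ does not depend on $\xi$.

These objects are defined on open sets of losses. By separability, countably many choices of open set, chart, box and $n$ suffice. Each identity defines a relatively closed set of losses, and we show that this set has empty interior.

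Suppose an identity holds on a $\mathcal B$-ball around $L$. Fix $b$ and two values $\xi_1,\xi_2$ in the box. By analytic continuation along line segments of losses, the identity at these two values holds for every member of $\mathcal B$ in a convex $C^\infty$-neighborhood of $L$. By density, it holds for all smooth losses in that neighborhood.

Choose $\xi_1,\xi_2$ so that the directions of $\Gamma(\mu^t\xi_i)$, for $t\in\mathbb Z$ and $i=1,2$, are distinct and noncritical. Almost every pair works, because each coincidence is an analytic equation in $(\xi_1,\xi_2)$ that does not hold identically near $(0,0)$. These directions accumulate only at critical directions.

Take a late point $W_m$ on the first orbit. Add to $L$ a small bump, supported near the direction of $W_m$ and away from all the other directions just listed and from the critical ones. This moves $W_{m+1}$ by an arbitrary small vector in $W_m^\perp$. It does not change the earlier orbit, the second orbit, or the map near the later points.

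Such a move can take $W_{m+1}$ out of $\Sigma$. It can also make $\kappa=x_1+O(|x|^2)$ nonzero. Finally, by (2) and (4), the derivative of $s_\infty$ with respect to the value $\partial_jg(x_m)$ is
$$-2e^{s}\,\frac{1-\mu_j}{1+\mu_j}\,x_{m,j}+O(|x_m|^2),$$
which is nonzero for some $j$. So each identity can be broken, a contradiction. ∎

## E Proof of Theorem 4.1

Let $L$ satisfy Lemma D.1.

**The initial point.** The Jacobian determinant of $T_0$ is analytic on the connected set $\mathbb R^d\setminus\{0\}$ and tends to $1$ at infinity. So it is nonzero almost everywhere, and preimages of null sets are null. The manifolds $\Sigma$ are null, and near a ray of sinks $(\kappa,s_\infty)=(x_1,s)+O(|x|^2)$. Thus almost every $W$ is attracted to a nonresonant sink and has $\kappa(W)\ne0$ and $\nabla s_\infty(W)\ne0$.

**Part (i).** The first entry ratio has a density. So does the first exit ratio, because $a\mapsto a^+$ has a nonzero derivative for $a\ne1$. By Lemma D.1 and induction, every later entry is almost surely a sink, and its ratio has a conditional density.

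Suppose infinitely many spikes occur in bounded time. Then the exit ratios $2e^{b_n}$ satisfy $\sum b_n<\infty$. For small $b_n$, the burst begins on a center manifold. By (13), it stays there and ends at ratio $2e^{-b'}$ with $b'=b_n+O(b_n^2)$. The function $b\mapsto F(2e^b)$ has a nondegenerate maximum at $0$, so $b_{n+1}=b_n+O(b_n^2)$. This forces $b_n\ge c/n$, a contradiction.

**Part (ii).** We prove the following statement by induction on $n$.

> Let $\gamma$ be regular on a compact interval $I$. Let real-analytic curves $\gamma_\varepsilon$ tend to $\gamma$ uniformly on a complex neighborhood of $I$. Let $\Phi$ be continuous with values in $[0,1]$, and let $\lambda_et_i\to\tau_i>0$. Then
> $$\liminf_{\varepsilon\to0}\int_I\Phi\big((T_\varepsilon^{t_i}\gamma_\varepsilon(p))_i\big)\,dp\ \ge\int_I\mathbb E_{\Pi(\gamma(p))}\big[\Phi((S_{\tau_i})_i);\ \text{fewer than }n\text{ spikes by time }\max_i\tau_i\big]\,dp.\tag{14}$$

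The case $n=0$ is trivial. Assume (14) for $n$. To prove it for $n+1$, it suffices to treat small intervals $I$ on which $\gamma$ is attracted to sinks and $(s_\infty\circ\gamma)'\ne0$.

Fix $B$. Apart from two end pieces of vanishing length, divide $I$ into *blocks* on which $\sigma_\varepsilon\circ\gamma_\varepsilon$ ranges over $[\sigma,\sigma+B\varepsilon]$, with $\sigma\in\varepsilon(\frac12+B\mathbb Z)$. Replace the integrand by its block average.

Fix a typical $p$, with entry data $(u,a)$. For almost every $p$:

- Lemma C.1 applies at $\gamma(p)$;
- the first spike time differs from every $\tau_i$;
- if $a<1$, then $\log(1-a)/\log|\mu|$ is irrational, since this quotient is strictly monotone in $a$.

Parametrize the block containing $p$ by $z\in[0,B]$, where $\sigma_\varepsilon\circ\gamma_\varepsilon=\sigma+\varepsilon z$. By the inverse function theorem, this gives discs $W_\varepsilon(z)$ as in Lemma C.1, and the density of $z$ tends to $1/B$.

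By Lemma C.1(i), observations before the first spike converge to their values under $S$. Substitute these values into $\Phi$. If no observation remains, we are done with this $p$. Otherwise, let $\Psi(\xi)$ be the expectation in (14), with $n+1$ in place of $n$, given that the first burst has parameter $\xi$. This is a bounded measurable function with $\Psi(\mu\xi)=\Psi(\xi)$.

Along any subsequence with $\xi_\varepsilon\to\xi$, the curve $z\mapsto\Gamma_{u,a^+}(\xi G(z))$ is regular. Restart at time $t^+$ and apply Lemma C.1(ii) and the induction hypothesis, on compact intervals avoiding the zeros of $G$. The lower limit of the block average is at least
$$\inf_{\xi\ne0}\frac1B\int_0^B\Psi(\xi G(z))\,dz.\tag{15}$$

As $B\to\infty$, (15) tends to the mean of $\Psi$ over the phase circle. For $a>1$ this holds because $G$ is a nonconstant exponential. For $a<1$ we have $G(z+1)=G(z)\,\mu/(1-a)$, which is an irrational rotation of the phase. The function $\xi\mapsto\int_0^1\Psi(\xi G(z))\,dz$ is continuous, being the convolution of $\Psi$ with a density. Weyl's theorem gives uniform convergence of its averages along the rotation.

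The circle mean is exactly the average over $U$ in the spike process. Fatou's lemma, first in $\varepsilon$ and then in $B$, completes the induction.

Now let $n\to\infty$ in (14), using the argument of (i), and apply the result to both $\Phi$ and $1-\Phi$. This gives convergence in law from the uniform distribution on any regular curve.

Any initial density can be approximated in $L^1$ by mixtures of uniform densities on boxes that are attracted to sinks and on each of which one partial derivative of $s_\infty$ is nonzero. Almost every segment in that coordinate direction is regular, so Fubini's theorem gives convergence from each box. Finally, the factor $\sqrt{1-\lambda_e}$ between $W$ and $w/\sqrt\eta$ changes the initial law by $o(1)$ in total variation. ∎

## F Proof of Theorem 5.1

We construct a smooth loss, check two properties that are open in $C^\infty$, and deduce mixing from them. Write $a_*=0^+$ for the largest exit ratio. Since $F(2)\ge1$ and $F(2)-F(3)\le\frac12\log2$, we have $a_*>3$.

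**Step 1: geometry.** Let $u_j$ be the minimizers of $\ell$. Let $O_j$ be a small sublevel component around $u_j$ that contains no other critical point. Choose points $z_j\in O_j$ and unit vectors $n_i\perp u_i$ in general position. Since $d\ge3$, the half circle
$$\mathcal A_i=\{u_i\cos\phi+n_i\sin\phi:|\phi|\le\pi/2\}$$
contains no critical point except $u_i$. It contains a point $p_{ij}\perp z_j$ with $0<|\phi|<\pi/2$, and all the $p_{ij}$ are distinct.

We compose $\ell$ with diffeomorphisms supported in tiny balls around the $u_i$ and $p_{ij}$, fixing their centers. This creates no critical points and changes $\ell$ arbitrarily little in sup norm. We arrange two things.

- By the Morse lemma, $\ell=\ell(u_i)+q(x)$ in the chart at $u_i$. Here $q=\frac12\sum_lk_lx_l^2$ with $1=k_1>k_2>\dots>0$, and the first axis is $n_i$.
- The vector $-\nabla\ell(p_{ij})$ is a positive multiple of $z_j$. The derivative of $|\nabla\ell|$ along $\mathcal A_i$ at $p_{ij}$ remains free, and is fixed in Step 3.

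**Step 2: flat bottoms.** Fix a small $R$, and a smooth function $\psi\ge1$ with $\psi(q)=1$ for $q\le R^2/32$. Near $u_i$, replace $q$ by $f(q)$, where

- $f(q)=q$ for $q\ge R^2/2$;
- $f'=\vartheta\psi$ for $q\le R^2/8$;
- $f'\ge\vartheta$ everywhere.

The function $\psi$ may depend on $i$, and $\vartheta>0$ is chosen last. The resulting loss $L$ has the same critical points and is within $O(R^2)$ of $\ell$. It can be taken bounded in $C^2$ uniformly as $\vartheta\to0$, and it has $h(u_i)=\vartheta$.

By reflection symmetry, a burst from $u_i$ stays on the first axis while $|x|\le R$. With $\alpha=e^sf'/\vartheta\ge e^s$, equation (2) reads
$$x'=\frac{(1-\alpha)x}{1+\alpha x^2},\qquad s'=s-2\log(1+\alpha x^2).\tag{16}$$
If $|x|,|x'|\le R$, then $\alpha|x|\le3R$. If moreover $e^s\ge2.8$, then $|x'|\ge1.5|x|$. Over such steps, $s$ decreases by at most $6R\sum|x|\le18R^2$.

So every burst with exit ratio in $[3,a_*]$ lands on $\mathcal A_i\cap\{|x|>R\}$. On this set $|\nabla L|\ge g_0>0$, with $g_0$ independent of $\vartheta$. One more step gives $|W'|^2\ge|W|^2+g_0^2/|W|^2\ge2g_0$. Since the norm never decreases, we obtain:

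> **(P1)** Every burst with exit ratio in $[3,a_*]$ ends with $\delta<1/g_0$.

This property is open, because the ratios and phases range over a compact set and the bound is reached in finitely many steps.

Put $D'=\max(D,1/g_0)$. For nearby losses, all entry ratios of the spike process are then at most $2\vartheta D'$. All exit ratios lie in $\mathcal J=[(2\vartheta D')^+,a_*]$, which shrinks to $\{a_*\}$ as $\vartheta\to0$. For small $\vartheta$, every quiet phase lasts longer than $1$. By Lemma 3.1 and the bound on the initial norm, it lasts at most some $M<\infty$.

**Step 3: connections.** Take exit ratio $a_*$. The unstable curve passes through every $x$ with $R/4<|x|<R/3$, with all earlier points in $\{|x|<R/4\}$. There $x$ is a regular parameter on the curve. In the coordinates $(x,s)$, this piece does not depend on $\psi$ or $\vartheta$.

In (16), $x'=O(R)$ when $\psi=1$, and $x'\to-1/x$ as $\psi\to\infty$. For each $j$, choose a different $|x|$ in this range, with the appropriate sign. Prescribe the value and slope of $\psi$ there so that the next point has direction $p_{ij}$ and moves along $\mathcal A_i$ at nonzero speed as $\xi$ varies. Call the corresponding burst parameter $\xi_{ij}$.

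For $\xi$ near $\xi_{ij}$, this landing point has direction $p(\xi)$ and effective LR $r(\xi)/\vartheta$, with $p$ and $r$ independent of $\vartheta$. As $\vartheta\to0$, the following iterate $W'$ satisfies
$$\frac{W'}{|W'|}\to-\frac{\nabla\ell(p(\xi))}{|\nabla\ell(p(\xi))|},\qquad\vartheta|W'|^2\to r(\xi)\,|\nabla\ell(p(\xi))|^2,$$
uniformly over exit ratios in $\mathcal J$. The first limit lies in $O_j$. Use the freedom left in Step 1 to give the second limit a nonzero derivative at $\xi_{ij}$.

From $W'$ on, the angular steps are $O(\vartheta)$ and the loss decreases. So the direction stays in $O_j$ and tends to $u_j$. By the proof of Lemma 3.1, $|\Pi(W')|^2=|W'|^2+O(1)$. Fixing $\vartheta$ small, we obtain:

> **(P2)** For all $i,j$ there are compact intervals $I_{ij}$ and $K_{ij}$ of positive length with the following property. For every exit ratio in $\mathcal J$, the bursts from $u_i$ with $\xi\in I_{ij}$ end at sinks with direction $u_j$, and their final values of $\log\delta$ cover a neighborhood of $K_{ij}$.

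This property is also open, by compactness and the intermediate value theorem.

Let $\mathcal U$ be the intersection of $\mathcal B$ with a small $C^\infty$-neighborhood of $L$. It is nonempty and open, and its members satisfy (i), (P1) and (P2).

**Step 4: mixing.** Fix a generic member of $\mathcal U$. On $I_{ij}$, the final value of $\log\delta$ is Lipschitz in $\xi$, uniformly over $\mathcal J$. A Lipschitz map that covers $K_{ij}$ pushes Lebesgue measure forward to a measure dominating a multiple of Lebesgue measure on $K_{ij}$. So, for every spike from $u_i$,
$$\mathbb P\big(\text{next direction is }u_j,\ \log\delta\in\cdot\ \big|\ \text{past}\big)\ge c\,\mathrm{Leb}(\cdot\cap K_{ij}).\tag{17}$$

From any state, with probability bounded below, the first spike leads to $u_1$. The second spike then leaves $u_1$ by time $2M$.

The duration of a quiet phase is a smooth function of the entry value of $\log\delta$, with nonzero derivative. By (17), the law of the total duration of $n$ further cycles at $u_1$ dominates a multiple of an $n$-fold convolution of a uniform density. For large fixed $n$, this convolution is bounded below on some interval $[\tau_0-2M-1,\tau_0]$.

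Hence, uniformly in the starting state, spike number $n+2$ leaves $u_1$ at a time whose density is bounded below on $[\tau_0-1,\tau_0]$. Apply (17) once more, and recall that the next quiet phase lasts longer than $1$. The law of the Markov state at time $\tau_0$ then dominates one fixed nonzero measure.

Doeblin's theorem gives a unique stationary law, and convergence to it in total variation at rate $Ce^{-c\tau}$. Let $\pi_j$ be its mass on the direction $u_j$. By (17) and the bounds on the durations, every $\pi_j$ is positive. Theorem 4.1(ii) transfers the estimate to GD. ∎
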